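# The Fragility of Random Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of Gated Linear Units (GaLU) with random frozen gates memorizes $m$ Gaussian examples in dimension $d$ with $\tilde O(m/d)$ neurons. We ask whether this guarantee extends to a neighborhood of the sample. Each example has norm about $\sqrt d$, and we allow it to move by $r\le 1$. For $d\ll m\ll d^2$, we show that the required width becomes $\Theta(r^2(m/d)^{3/2})$, as soon as this exceeds the known bound. Below this width there is a perturbation on which no choice of weights beats the zero predictor, and on which the corresponding ReLU network is stuck at initialization. We then show that the loss is caused by drawing the gates isotropically. Gates that read only a few coordinates tolerate radius $r$ at width $\tilde O((1+r^2)m/d)$, for $r$ up to nearly $\sqrt d$. When the radius is measured in mean square, no data-independent gates do better, up to logarithmic factors.

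## 1 Introduction

Much of the optimization theory of ReLU networks concerns networks whose activation pattern barely changes during training. Fiat, Malach and Shalev-Shwartz [1] turned this observation into a model, the GaLU network, in which the gates are drawn at random and never move. Their main example is the memorization of $m$ random examples in dimension $d$. For $d\le m\le cd^2$, they proved that $O(\frac md\log m)$ neurons suffice. Similar widths were later obtained for ReLU networks and their tangent features [2, 3, 4], and the rank of frozen layers was recently studied for general separated data [5].

Counting parameters shows that the width $m/d$ leaves little room for improvement. However, all of these results fix the sample before drawing the gates. One may hope for a stronger statement, that the same gates also memorize every nearby sample. This matters whenever the inputs depend, even slightly, on the gates: for instance, when they come from a trained layer, or from someone who knows the initialization.

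Two lines of work are close to this question. The first studies perturbations at test time. The law of robustness [6] shows, in our scaling, that fitting noisy labels with Lipschitz constant $1/r$ takes about $r^2m$ parameters (see [7] for unbounded weights). Certain smooth tangent models match this count in terms of gradient sensitivity [8], while ReLU networks that stay near their initialization have adversarial examples [9]. The second line studies poisoned training sets. Attacks that shrink or cancel the gradient appear in [10, 11], and [11] characterizes the fraction of added data needed for cancellation. General attacks based on concentration of measure are given in [12]. To our knowledge, none of these works determines the width at which all small perturbations of a sample can be fitted. The count $r^2m$ suggests that radius $r\le1$ should cost nothing.

In this work we show that for the gates of [1] it costs a polynomial factor, which we determine up to a constant. For example, when $m=d^{3/2}$ the clean sample needs $\tilde O(d^{1/2})$ neurons, while perturbations of norm one need $\Theta(d^{3/4})$. We also give a different initialization that removes this factor. Table 1 compares the results.

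We stress that our perturbations are chosen after the gates. They do not contradict [1], but show how far its guarantee extends.

## 2 GaLU Networks on Perturbed Samples

A GaLU network with gates $u_1,\dots,u_k\in\mathbb R^d$ computes
$$\mathcal N(x)=\sum_{j=1}^k \mathbf 1_{\langle u_j,x\rangle\ge0}\,\langle w_j,x\rangle=\langle\Phi(x),w\rangle,\qquad \Phi(x)=\big(\mathbf 1_{\langle u_j,x\rangle\ge0}\,x\big)_{j\le k}.$$
Only the directions of the gates matter, so we take them to be unit vectors. We call the gates *isotropic* if they are independent and uniform on the sphere, as in [1].

Throughout, $x_1,\dots,x_m\sim N(0,I_d)$ are the rows of $X$, and the labels $y_i$ are uniform signs. All are independent of each other and of the gates. We denote
$$q=m/d,\qquad \ell=\log m,\qquad\text{and assume}\qquad \ell^4\le q\le d/\ell^4 .$$
Up to logarithms, this is the range of Lemma 2 in [1]. The letters $c,C$ stand for positive absolute constants. "With high probability" means with probability at least $1-1/m$, once $d$ is large enough.

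Let $X'$ have rows $x_i'=x_i+\Delta_i$. We say that $X'$ is a perturbation of *radius* $r$ if $\max_i\|\Delta_i\|\le r$, and of *average radius* $r$ if $\frac1m\sum_i\|\Delta_i\|^2\le r^2$. Let $\bar X'\in\mathbb R^{m\times kd}$ have rows $\Phi(x_i')$, and define
$$L^*(X',y)=\min_w\frac1m\|\bar X'w-y\|^2 .$$
There are two extreme cases. If $\bar X'$ has rank $m$, then every label vector is memorized. If $\bar X'^\top y=0$, then $L^*(X',y)=1$, the loss of the zero predictor.

Notice that a perturbation of radius $1$ is not a hard sample in itself. With high probability, every such $X'$ has $\|X'\|\le4\sqrt m$ and $|\langle x_i',x_{i'}'\rangle|\le C\sqrt{d\ell}$ for $i\ne i'$. After normalization its kernel matrix has smallest eigenvalue at least $c$, by (F6) in Appendix A. So by Lemma 1 of [1], $O(q\ell)$ *fresh* gates memorize it.

## 3 Theoretical Results for Perturbed Samples

**Table 1:** Network sizes for memorization.

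| Gates | Perturbation | Width | Source |
|---|---|---|---|
| Isotropic | None | $O(q\ell)$ | [1] |
| Isotropic | Radius $r$, with $\ell/\sqrt q\le r^2\le1$ | $\Theta(r^2q^{3/2})$ | Theorems 1, 2 |
| Low-dimensional | Radius or average radius $r$ | $\tilde O((1+r^2)q)$ | Theorem 3 |
| Any data-independent | Average radius $r\ge 1$ | $\Omega(r^2q/\ell)$ | Theorem 4 |

### 3.1 Isotropic Gates

Our main result is the following lower bound.

**Theorem 1.** *Let $r\le1$, and assume the gates are isotropic with $q\le k\le c\,r^2q^{3/2}$. Then with high probability there is a perturbation $X'$ of radius $r$ such that*
$$\bar X'^\top y=0,\qquad\text{and hence}\qquad L^*(X',y)=1.$$
*Moreover, $\langle u_j,x_i'\rangle\neq0$ for all $i,j$.*

At the width $k=O(q\ell)$ of [1], it is therefore enough to move each example by $O((d/m)^{1/4}\sqrt{\log m})$.

The exponent $3/2$ arises as follows. The block of $\bar X^\top y$ belonging to one gate has norm about $\sqrt{md}$. About $\varphi m$ examples lie within distance $\varphi$ of that gate's hyperplane. A GaLU neuron is discontinuous, so by choosing the side of each of these examples we can shift the block by about $\varphi m$, in any direction within the hyperplane. Hence we need $\varphi\approx q^{-1/2}$. Each example is this close to about $\varphi k$ hyperplanes, and reaching all of them takes squared distance $\varphi^3k=kq^{-3/2}$.

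The proof places half of the examples on their nearby hyperplanes, where their sides can be chosen freely. This is dual to Baum's idea of passing a hyperplane through several examples [13]. The sides are chosen by randomized rounding [14]. The other half of the sample then removes the remaining error exactly, without crossing any hyperplane.

The next theorem shows that no perturbation does better.

**Theorem 2.** *Let $r\le1$, and assume the gates are isotropic with $C(q\ell+r^2q^{3/2})\le k\le m$. Then with high probability, every perturbation $X'$ of radius $r$ satisfies $\lambda_{\min}(\bar X'\bar X'^\top)\ge c\,kd$.*

Since $\|\bar X'\|^2\le Ckm$, gradient descent from zero reaches loss $\epsilon$ on each such sample in $O(q\log\frac1\epsilon)$ steps. Adding gates cannot lower the rank, and rank $m$ is impossible for $k<q$. So for $\ell/\sqrt q\le r^2\le1$, the two theorems give the threshold up to a constant factor.

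### 3.2 The Best Choice of Gates

The perturbation above uses the fact that an example can cross many isotropic hyperplanes independently. If the gates lie in a subspace of dimension $D$, an example has at most $(k+1)^D$ possible patterns. This turns out to remove the loss.

**Theorem 3.** *Assume $(1+r^2)\ell^{18}\le d$. Let $D=\lceil(1+r^2)\ell^8\rceil$ and $k=\lceil qD\ell^9\rceil$. Draw the gates independently and uniformly from the unit sphere of the first $D$ coordinates. Then with high probability:*

*(a) Every perturbation $X'$ of radius $r$ has $\operatorname{rank}\bar X'=m$.*

*(b) Every perturbation $X'$ of average radius $r$ has $L^*(X',y')\le2/\ell^2$ for all $y'\in[-1,1]^m$.*

For $r=1$ the width is $\tilde O(m/d)$, which is optimal up to logarithms even for the clean sample. The proof treats a possible kernel vector according to how spread its entries are, as is common for random matrices [15].

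For larger radii, the factor $r^2$ in part (b) cannot be avoided.

**Theorem 4.** *Let $r\ge1$, and fix any $k\le c\,r^2q/\ell$ gates independently of the sample. Then with high probability there is a perturbation $X'$ of average radius $r$ with $L^*(X',y)\ge1-C\sqrt{\ell/m}$.*

The proof combines the pigeonhole principle with concentration of measure, in the spirit of [12] and of Gromov's waist inequality [16]. Thus the best gates need $\tilde\Theta(r^2m)$ parameters for average radius $r\ge1$. This is the count in the law of robustness, although GaLU networks need not even be continuous.

## 4 Relation to ReLU

Theorem 4 of [1] shows that GaLU and ReLU networks fail together at initialization. The same reasoning transfers our lower bound. Denote $\mathcal N^R_{V,\alpha}(x)=\sum_j\alpha_j\max\{\langle v_j,x\rangle,0\}$.

**Corollary 1.** *Initialize $v_j\sim N(0,I_d)$. Let $k,r$ and $X'$ be as in Theorem 1 for the gates $v_j/\|v_j\|$. Then in a neighborhood of $V$, and for every $\alpha$, the average square loss and hinge loss on $(X',y)$ are at least $1$. If $|\mathcal N^R_{V,\alpha}(x_i')|<1$ for all $i$, the hinge loss is constant near $(V,\alpha)$, so gradient descent on both layers never moves.*

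Theorem 1 also has a meaning at test time. Since $\sum_iy_i\mathcal N(x_i')=0$, no GaLU network with these gates satisfies $y_i\mathcal N>0$ on all the balls of radius $r$ around the $x_i$, however large its weights. For $r^2\ge\ell/\sqrt q$, robust classification with isotropic gates therefore needs $\Omega(r^2m\sqrt{m/d})$ parameters. This exceeds the count in [6] by a factor of $\sqrt{m/d}$.

## 5 Discussion

We found how far the memorization guarantee of [1] extends around a random sample. Isotropic gates are nearly optimal on the sample itself, but lose a factor of $\sqrt{m/d}$ on its unit neighborhood. Low-dimensional gates lose only logarithmic factors.

Several questions remain. We determined the isotropic threshold only for $r\le1$. Theorem 3 gives no useful bound on the condition number, and we did not optimize its logarithms. Finally, Theorem 4 is proved for the average radius, and we do not know whether it holds when every example must move by at most $r$.

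## A Proofs of Section 3.1

Let $U\in\mathbb R^{k\times d}$ have rows $u_j$. Denote $b_{ij}=\langle u_j,x_i\rangle$ and $s_{ij}=\operatorname{sign}(b_{ij})$, with $\operatorname{sign}(0)=1$, and let $S=(s_{ij})$. For a matrix $M$, we write $M_I$ for the rows in $I$ and $M^+$ for the pseudo-inverse.

Each random estimate below fails with probability at most $m^{-10}$, and we use $O(m^2)$ of them. We assume that they all hold. Facts (F1)–(F3) are standard [17].

**(F1)** An $N\times n$ matrix with independent $K$-subgaussian rows has norm at most $CK(\sqrt N+\sqrt n+\sqrt\ell)$. If the rows $g_i$ are standard Gaussian and $N\ge C(n+\ell)$, then $\sum_i|\langle g_i,v\rangle|\ge N/2$ for all unit $v$. Also $\|X\|\le3\sqrt m$, $\frac12\sqrt d\le\|x_i\|\le2\sqrt d$, and $|\langle x_i,x_{i'}\rangle|\le C\sqrt{d\ell}$ for $i\neq i'$.

**(F2)** Let $\xi$ have independent centered entries bounded by $2$. For a fixed matrix $B$ with $d$ rows and a fixed unit vector $v$, we have $\|B\xi\|\le C\sqrt d\,\|B\|$ and $|\langle v,B\xi\rangle|\le C\sqrt\ell\,\|B\|$.

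**(F3)** For $k\le m$ isotropic gates, $\|U\|^2\le C(1+k/d)$. For all $|J|\le d/\ell^2$, the singular values of $U_J$ lie in $[\frac12,2]$. If $v$ is independent of $u_j$, then $|\langle u_j,v\rangle|\le C\sqrt{\ell/d}\,\|v\|$.

**(F4)** (Matrix Chernoff [18].) Let $H$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $K$, and let $\mu=\lambda_{\min}(\mathbb EH)$. Then $\mathbb P[\lambda_{\min}(H)\le\mu/2]\le ne^{-\mu/(8K)}$.

**(F5)** (Gaussian Hölder inequality [19].) Let $b$ be a centered Gaussian vector with unit variances and covariance at most $pI$. Then $\mathbb E\prod_jf_j(b_j)\le\prod_j(\mathbb Ef_j(b_j)^p)^{1/p}$ for measurable $f_j\ge0$. Taking $p=\|U\|^2$ gives, for fixed $U$,
$$\mathbb E\,e^{\sum_jw_js_{ij}}\le\prod_j\cosh(pw_j)^{1/p}\le e^{\|U\|^2\|w\|^2/2}.$$
So given $U$, the rows of $S$ are independent and $C\|U\|$-subgaussian.

**(F6)** Let $v_1,\dots,v_n$ be unit vectors with Gram matrix $K$, and let $g$ be standard Gaussian. The signs of $\langle g,v_i\rangle$ have covariance $\frac2\pi\arcsin K=\sum_{p\text{ odd}}\tau_pK^{\circ p}$, where functions and powers act entrywise and $\tau_p\ge cp^{-3/2}$. Every $K^{\circ p}$ is positive semidefinite. By Gershgorin's theorem, $K^{\circ p}\succeq I/2$ whenever $n\max_{i\ne i'}|K_{ii'}|^p\le\frac12$.

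**Lemma 1.** *Let $k\le m$ gates be isotropic, and fix $\beta\in[1/q,2]$ with $\beta k\ge\ell$. Then each $i$ has at most $C\beta k$ indices $j$ with $|b_{ij}|\le\beta$. For each $j$, the set $I=\{i:|b_{ij}|\le\beta\}$ satisfies $\|X'_I\|^2\le C\beta m$ for all perturbations $X'$ of radius $1$.*

**Proof.** Given $x_i$, the events $|b_{ij}|\le\beta$ are independent and have probability at most $C\beta$. Chernoff's bound gives the first claim. In the same way, $|I|\le C\beta m$.

Given $u_j$ and $I$, the components of the $x_i$ orthogonal to $u_j$ are independent standard Gaussians in $u_j^\perp$. By (F1), $\|X_I'\|\le C(\sqrt{|I|}+\sqrt d)+(\beta+1)\sqrt{|I|}$. The claim follows since $d\le\beta m$. ∎

### A.1 Proof of Theorem 1

Let $\varphi=C_1/\sqrt q$, where $C_1\ge1$ is a constant fixed in Step 2. Denote $\rho^2=\varphi^3k=C_1^3kq^{-3/2}$. The constant $c$ of the theorem is chosen last, so that every bound of the form $C\rho$ below is at most $r/4$. From $q\le k\le q^{3/2}$ and $\ell^4\le q\le d/\ell^4$ we get
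$$\ell^2\le\varphi k\le\frac d{\ell^3},\qquad \ell^2\sqrt q\le k\le\min\Big\{\frac{\sqrt{md}}{\ell^4},\ \frac{d^{3/2}}{\ell^6},\ \frac{d^2}{\ell^8\sqrt q}\Big\}.\tag{1}$$
Let $\mathcal F$ consist of the first $\lfloor m/2\rfloor$ indices, and let $\mathcal C$ consist of the rest.

**Step 1: moving onto and away from the hyperplanes.** Let $J_i=\{j:|b_{ij}|\le\varphi\}$. By Lemma 1, $|J_i|\le C\varphi k\le d/\ell^2$. Define
$$x_i^0=x_i-U_{J_i}^+(b_{ij})_{j\in J_i}\quad(i\in\mathcal F),\qquad x_i^0=x_i+\varphi\,U_{J_i}^+(s_{ij})_{j\in J_i}\quad(i\in\mathcal C).$$
By (F3), $\|x_i^0-x_i\|\le2\varphi\sqrt{|J_i|}\le C\rho\le r/4$. In particular, $\|X^0\|\le4\sqrt m$.

If $j\notin J_i$, this displacement equals the one computed with gate $j$ deleted, and the latter is independent of $u_j$. By (F3) and (1), it changes $b_{ij}$ by at most $C\varphi\sqrt{\varphi k\ell/d}\le\varphi/2$.

Denote $I_j=\{i\in\mathcal F:j\in J_i\}$. We have shown that
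$$\langle u_j,x_i^0\rangle=0\ \text{ for }i\in I_j,\qquad s_{ij}\langle u_j,x_i^0\rangle\ge\varphi/2\ \text{ for }i\notin I_j.\tag{2}$$
Notice that $x_i^0$ depends only on $x_i$ and $U$.

**Step 2: choosing sides.** By Chernoff's bound, $|I_j|\ge\varphi m/8\ge Cd$. Apply (F1) to the components of $x_i$, $i\in I_j$, in $u_j^\perp$. Since $\|x_i^0-x_i\|\le\frac14$, every unit $v\perp u_j$ satisfies
$$\sum_{i\in I_j}|\langle x_i^0,v\rangle|\ge|I_j|/4\ge C_1\sqrt{md}/32 .$$
The left side is the support function of the convex set $\{\sum_{i\in I_j}\theta_iy_ix_i^0:|\theta_i|\le1\}\subset u_j^\perp$. So this set contains the ball of radius $C_1\sqrt{md}/32$ in $u_j^\perp$.

Let $h_j=\sum_{i\notin I_j}y_is_{ij}x_i^0$. Applying (F2) to the labels gives $\|h_j\|\le C\sqrt{md}$, with $C$ independent of $C_1$. Fix $C_1\ge32C$. Then there are $\theta_{ij}\in[-1,1]$ such that
$$h_j+\sum_{i\in I_j}\theta_{ij}y_ix_i^0=\gamma_ju_j,\qquad \gamma_j=\langle u_j,h_j\rangle=\sum_{i=1}^my_i|\langle u_j,x_i^0\rangle| .$$
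For $i\in I_j$, draw independent signs $\eta_{ij}$ with mean $\theta_{ij}$. Define $t_i\in\{\pm1\}^{k+1}$ by $t_{i0}=1$, by $t_{ij}=\eta_{ij}$ for $i\in I_j$, and by $t_{ij}=s_{ij}$ otherwise. The error that remains is the $(k+1)\times d$ matrix
$$R=\sum_iy_i\,t_i(x_i^0)^\top=R_1+R_2 .$$
Here $R_1$ has row $0$ equal to $\sum_iy_ix_i^0$ and row $j$ equal to $\gamma_ju_j$. Row $0$ of $R_2$ is zero, and its row $j$ is $\sum_{i\in I_j}(\eta_{ij}-\theta_{ij})y_ix_i^0$.

**Step 3: an exact correction.** Given $U$, the vectors $t_i$ with $i\in\mathcal C$ are independent. By (F5) they are $C\|U\|$-subgaussian. Their second moment is block diagonal, with blocks $1$ and $\frac2\pi\arcsin(UU^\top)$. It is at least $cI$ by (F6) with $p=5$, since $k(C\ell/d)^{5/2}\le\frac12$.

Let $M=\sum_{i\in\mathcal C}t_it_i^\top$ and $M_i=M-t_it_i^\top$. By (F4) and (1), $M_i\succeq cmI$ for every $i\in\mathcal C$. For these $i$, define
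$$p_i=M^{-1}t_i,\qquad \delta_i=-y_iR^\top p_i .$$
Then $\|p_i\|\le C\sqrt k/m$, and
$$\sum_{i\in\mathcal C}y_it_i\delta_i^\top=-R.\tag{3}$$
We claim that for all $i\in\mathcal C$ and all $j$,
$$\|\delta_i\|\le r/2,\qquad|\langle u_j,\delta_i\rangle|\le\varphi/4.\tag{4}$$

We first bound the contribution of $R_2$. Condition on everything except $\eta$. We can write $R_2^\top p_i=B\xi$, where $\xi$ lists the differences $\eta_{i'j}-\theta_{i'j}$, and $B$ has columns $p_{ij}y_{i'}x_{i'}^0$. By Lemma 1,
$$\|B\|^2\le\sum_{j\ge1}p_{ij}^2\|X^0_{I_j}\|^2\le C\varphi k/m .$$
So (F2) gives $\|R_2^\top p_i\|\le C\sqrt{\varphi k/q}\le C\rho$. It also gives $|\langle u_j,R_2^\top p_i\rangle|\le C\sqrt{\ell\varphi k/m}$, which is $o(\varphi)$ by (1), because $\varphi m\ge\sqrt{md}$.

We turn to $R_1$. Let $v$ be a gate or a standard basis vector. Then $R_1v=\sum_{i'}y_{i'}\omega_{i'}$, where
$$\omega_{i'}=\Big(\langle v,x_{i'}^0\rangle,\ \big(|\langle u_j,x^0_{i'}\rangle|\,\langle u_j,v\rangle\big)_{j\le k}\Big).$$
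Let $w=\sum_{i'\ne i}y_{i'}\omega_{i'}$. Hoeffding's inequality over the labels, with $\|X^0\|\le4\sqrt m$, gives $|w_0|\le C\sqrt{m\ell}$ and $|w_j|\le C\sqrt{m\ell}\,|\langle u_j,v\rangle|$. Hence $\|w\|\le C\sqrt{m\ell}\,\|U\|$.

Given $U$, the pair $(M_i,w)$ is independent of $t_i$. By the Sherman–Morrison formula, $p_i$ is $M_i^{-1}t_i$ times a number in $(0,1]$. The subgaussian tail of $t_i$ therefore gives
$$|\langle p_i,w\rangle|\le|\langle t_i,M_i^{-1}w\rangle|\le C\sqrt\ell\,\|U\|\,\|w\|/m\le C\ell\|U\|^2/\sqrt m .$$
For the omitted term, the inner products of $x_i^0$ with $v$ and with the gates are at most $C\sqrt\ell$ in absolute value. So $|\langle p_i,\omega_i\rangle|\le C\sqrt{k\ell}\,\|U\|/m$, which is smaller. Altogether,
$$|\langle v,R_1^\top p_i\rangle|\le C\ell(1+k/d)/\sqrt m .$$
For $v=u_j$ this is $o(\varphi)$, since $k\le d^{3/2}/\ell^6$. Summing squares over the standard basis and using (1) gives
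$$\|R_1^\top p_i\|^2\le C\ell^2(1+k^2/d^2)/q\le Ckq^{-3/2}\le C\rho^2 .$$
This proves (4).

**Step 4: the perturbed sample.** For $i\in\mathcal F$, let $x_i'=x_i^0+\epsilon\,U_{J_i}^+(\eta_{ij})_{j\in J_i}$ with $\epsilon>0$. Recompute $R$ and the $\delta_i$ with these points in place of $x_i^0$. They change by amounts that tend to zero with $\epsilon$. For $i\in\mathcal C$, let $x_i'=x_i^0+\delta_i$.

By (2) and (4), for small $\epsilon$ every $\langle u_j,x_i'\rangle$ is nonzero and has sign $t_{ij}$, and $\|x_i'-x_i\|\le r$. By (3), $\sum_iy_it_i(x_i')^\top=0$. Averaging rows $0$ and $j$ of this identity gives $\sum_iy_i\mathbf 1_{\langle u_j,x_i'\rangle\ge0}\,x_i'=0$ for every $j$. ∎

### A.2 Proof of Theorem 2

We may assume that $k$ is even. Let $z\in\mathbb R^m$ be a unit vector and $Z=\operatorname{diag}(z)$. Let $Q$ be the $\frac k2\times k$ matrix with rows $e_{2j}-e_{2j-1}$, and let $S'$ be the sign matrix of $X'$. The gate matrix of $X'$ is $\frac12(S'+\mathbf 1\mathbf 1^\top)$. Since $Q\mathbf 1=0$ and $\|Q\|=\sqrt2$,
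$$\|\bar X'^\top z\|\ge\|QS'^\top ZX'\|_F/\sqrt8 .\tag{5}$$

We start with the clean sample. We have $\|QS^\top ZX\|_F^2=z^\top\big(\sum_jD_jXX^\top D_j\big)z$, where $D_j$ is diagonal with entries $s_{i,2j}-s_{i,2j-1}$. Given $X$, the summands are independent and have norm at most $Cm$.

Let $K$ be the Gram matrix of the normalized examples, and $N=\operatorname{diag}(\|x_i\|)$. By (F6), each summand has mean at least $2\tau_5NK^{\circ6}N\succeq cd\,I$, because $m(C\ell/d)^3\le\frac12$. Since $k\ge Cq\ell$, (F4) gives a constant $c_0>0$ with
$$\|QS^\top ZX\|_F\ge c_0\sqrt{kd}\quad\text{for all unit }z.\tag{6}$$

Now let $E=S'-S$ and $\Delta=X'-X$, so that
$$S'^\top ZX'-S^\top ZX=S^\top Z\Delta+E^\top ZX'.\tag{7}$$
By (F1), (F3) and (F5),
$$\|S^\top Z\Delta\|_F^2\le\|S\|^2\le Cm(1+k/d)=Ckd\,(q/k+q/d)=o(kd).$$

To bound the second term, fix a small constant $\epsilon$ and let $\beta_t=2^t\epsilon/\sqrt q$. If $E_{ij}\neq0$, then $|b_{ij}|\le|\langle u_j,\Delta_i\rangle|\le1$. Write $E=\sum_tE_t$, where $E_0$ keeps the entries with $|b_{ij}|\le\beta_0$, and $E_t$ keeps those with $\beta_{t-1}<|b_{ij}|\le\beta_t$. Only levels with $\beta_t\le2$ occur.

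Let $f_t$ be the largest number of nonzero entries in a row of $E_t$. Applying Lemma 1 to each column,
$$\|E_t^\top ZX'\|_F^2\le C\beta_tm\sum_{i,j}z_i^2(E_t)_{ij}^2\le C\beta_tm\,f_t .$$
Lemma 1 also gives $f_0\le C\beta_0k$. So for $t=0$ this bound is at most $C\epsilon^2kd$.

For $t\ge1$, suppose a row of $E_t$ has nonzero entries on a set $J$ with $|J|\le d/\ell^2$. Then $|J|\beta_{t-1}^2\le\|U_J\Delta_i\|^2\le4r^2$. Since $4r^2/\beta_0^2+1\le d/\ell^2$, passing to a subset rules out larger sets. Hence $f_t\le4r^2/\beta_{t-1}^2$, and the bound at level $t$ is at most $C2^{-t}r^2q^{3/2}d/\epsilon$. Summing the norms gives
$$\|E^\top ZX'\|_F\le C\sqrt{kd}\,\Big(\epsilon+\sqrt{r^2q^{3/2}/(\epsilon k)}\Big).$$
Choose $\epsilon$ small, and then the constant in the theorem large. The norm of (7) is then at most $c_0\sqrt{kd}/4$, for all $z$ and $X'$. Combining this with (5) and (6) completes the proof. ∎

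## B Proofs of Section 3.2

### B.1 Proof of Theorem 3

We use the following case of the restricted isometry theorem for bounded anisotropic vectors [20]. Let $a\in[-1,1]^m$ be random with $\mathbb E\,aa^\top\succeq\lambda I$, and let $A$ have $k$ independent columns distributed as $a$. Let $N=Cn\ell/\lambda$. If $k\ge N\log^3N$, then with probability at least $1-2e^{-c\lambda k/n}$, every $z$ with at most $n$ nonzero entries satisfies $\|A^\top z\|^2\ge\lambda k\|z\|^2/4$.

Let $A$ and $A'$ be the $0/1$ gate matrices of $X$ and $X'$. Let $n_0$ be the power of two in $[2qD\ell^2,4qD\ell^2)$. Our assumptions give $n_0\ell^6\le k\le m$ and $D\le d/\ell^9$. Call an index $i$ *tame* if $\|\Delta_i\|\le r\ell$. We write $\sigma_h$ for the $h$-th largest singular value.

**Lemma 2.** *For every $X'$, every set $T$ of $n\le n_0$ tame indices has $\sigma_{\lceil n/2\rceil}(A_T')\ge1$.*

**Proof.** The projections of the examples on the first $D$ coordinates have norm at least $\sqrt D/2$. After normalization, their inner products are at most $\frac12$ in absolute value. Summing (F6) over odd $p\ge\log_2(2m)$, a column of $A$ has second moment at least $(c/\sqrt\ell)I\succeq(4/\ell)I$, given $X$. The quoted theorem now gives $\sigma_n(A_T)\ge\sqrt{k/\ell}$ for all $|T|=n\le n_0$.

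As in Lemma 1, each $i$ has at most $Ck/\ell^2$ gates with $|b_{ij}|\le\ell^{-2}$. Since $\|U\|^2\le Ck/D$, a tame index changes at most $\ell^4\|U\Delta_i\|^2\le Ck/\ell^2$ other gates. So $E=A_T'-A_T$ has $\|E\|_F^2\le Cnk/\ell^2$, and therefore $\sigma_{\lfloor n/2\rfloor+1}(E)\le C\sqrt k/\ell$. By Weyl's inequality, $\sigma_{\lceil n/2\rceil}(A_T')\ge\sqrt{k/\ell}-C\sqrt k/\ell\ge1$. ∎

Let $G$ and $G'$ consist of the last $d-D$ columns of $X$ and $X'$. Let $\mathcal A\subset\{0,1\}^k$ be the set of gate patterns of all points in $\mathbb R^d$. It depends only on $U$, and $|\mathcal A|\le(k+1)^D$ by the Sauer–Shelah lemma. Let $\Gamma$ be the set of multiples of $e^{-9\ell^2}$ in $[-1,1]$.

**Lemma 3.** *The following holds for all nonempty $T\subset[m]$, all $B\in\mathcal A^T$, all $\tilde z\in\Gamma^T$, and all integers $h\le\min\{|T|,k\}$ with $hd\ge|T|D\ell^2$. If $P$ projects on the top $h$ left singular vectors of $\operatorname{diag}(\tilde z)B$, with ties broken by a fixed rule, then $\|PG_T\|_F^2\ge hd/4$.*

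**Proof.** Condition on $U$. There are at most $e^{2sD\ell}$ choices with $|T|=s$. For each of them, $\|PG_T\|_F^2$ is chi-squared with $h(d-D)\ge hd/2$ degrees of freedom. It is below $hd/4$ with probability at most $e^{-chd}\le e^{-csD\ell^2}$. A union bound gives the claim. ∎

**Lemma 4.** *Let $X'$ have average radius $r$, and let $z\in[-1,1]^m$. Suppose that $T\subset[m]$, $1\le n\le n_0$ and $\mu\ge e^{-8\ell^2}$ satisfy:*

1. *$T$ contains $n$ tame indices with $|z_i|\ge\mu$, and $|z_i|\le\mu m^{-5}$ outside $T$.*
2. *$nd\ge2|T|D\ell^2$ and $\sum_{i\in T}\|\Delta_i\|^2\le|T|r^2$.*

*Then $\bar X'^\top z\ne0$.*

**Proof.** Round $z$ to $\Gamma$ on $T$ and set it to zero elsewhere. The result $\tilde z$ has $\|z-\tilde z\|_\infty\le\mu m^{-5}$. Let $h=\lceil n/2\rceil$ and $M=\operatorname{diag}(\tilde z_T)A_T'$. Adding rows cannot decrease singular values, so Lemma 2 gives $\sigma_h(M)\ge\mu/2$. By Lemma 3,
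$$\|M^\top G_T'\|_F\ge\frac\mu2\|PG_T'\|_F\ge\frac\mu2\Big(\frac{\sqrt{hd}}2-r\sqrt{|T|}\Big)\ge\mu .$$
Replacing $\tilde z$ by $z$ changes $A'^\top\operatorname{diag}(\tilde z)G'$ by at most $\mu m^{-5}\sqrt k\sum_i\|x_i'\|<\mu$ in Frobenius norm. So $A'^\top\operatorname{diag}(z)G'\ne0$. Its entries are coordinates of $\bar X'^\top z$. ∎

To prove (a), take $z\neq0$. Scale and order it so that $1=|z_1|\ge|z_2|\ge\cdots$. Let $n<n_0$ be the smallest power of two with $|z_{2n}|\le m^{-5}|z_n|$, and take $T=[2n]$. If there is none, take $n=n_0$ and $T=[m]$. In both cases $\mu=|z_n|\ge m^{-5\log_2m}\ge e^{-8\ell^2}$. All indices are tame, and condition 2 holds by the choice of $D$ and $n_0$. So $\bar X'^\top z\neq0$.

To prove (b), notice that at most $m/\ell^2$ indices are not tame. Let $t=\lceil m/\ell^2\rceil+n_0$. Suppose that $\bar X'^\top z=0$, with $z$ scaled and ordered as above. Then $|z_t|<1/m$, since otherwise Lemma 4 would apply with $T=[m]$, $n=n_0$ and $\mu=1/m$. Hence every $z$ in the kernel of $\bar X'^\top$ has $\|z\|_1\le(\sqrt t+1)\|z\|$.

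The least-squares residual $z$ of $y'$ lies in this kernel, and $\|z\|^2=\langle y',z\rangle\le\|z\|_1$. Therefore $\|z\|^2\le(\sqrt t+1)^2\le2m/\ell^2$. ∎

### B.2 Proof of Theorem 4

Condition on the gates and the labels. Let $n$ be the size of the smaller class, so $2n\ge m-C\sqrt{m\ell}$. Choose $n$ indices from each class.

Let $\pi$ round each coordinate to the nearest multiple of $1/m$. Let $V_+$ and $V_-$ be the sums of $\Phi(\pi(x_i))$ over the two chosen sets. They are independent and identically distributed. With probability at least $\frac12$, all entries of $V_+$ are at most $m^2$ in absolute value, which leaves at most $(2m^3+1)^{kd}$ possible values. By Cauchy–Schwarz,
$$\mathbb P[V_+=V_-]\ge\tfrac14(2m^3+1)^{-kd}\ge e^{-4kd\ell}.$$

Let $F(X)$ be the Frobenius distance from $X$ to the set of samples with $V_+=V_-$. This function is $1$-Lipschitz, so each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$. The lower tail gives $\mathbb EF\le\sqrt{8kd\ell}$. The upper tail then gives $F(X)\le\sqrt{8kd\ell}+\sqrt{20\ell}$, except with probability $m^{-10}$.

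Move $X$ to a sample in that set at distance at most $F(X)+1$, and apply $\pi$. The resulting $X'$ has $\|X'-X\|_F\le F(X)+2\le r\sqrt m$. On the $2n$ chosen examples, $\sum y_i\Phi(x_i')=0$. So for every network, the sum of squared errors on them is $2n+\sum\mathcal N(x_i')^2\ge2n$. ∎

## C Proof of Corollary 1

No $\langle v_j,x_i'\rangle$ is zero, so the activation pattern on $X'$ is constant near $V$. In that neighborhood, the ReLU network agrees on $X'$ with the GaLU network that has the initial gates and weights $w_j=\alpha_jv_j$. Theorem 1 therefore gives $\sum_iy_i\mathcal N^R(x_i')=0$ there, for all $\alpha$.

The square loss is thus $1+\frac1m\sum_i\mathcal N^R(x_i')^2\ge1$. The hinge loss is at least $\frac1m\sum_i(1-y_i\mathcal N^R(x_i'))=1$, with equality when all outputs lie in $(-1,1)$. This last condition is open in $(V,\alpha)$, which proves the second claim. ∎
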